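# Dimmable Circuits: The Price of Rewiring by Node Gating under a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao et al. (2026) show that a node-gated Transformer needs a cover-free family of heads to route any of $w$ writers to each of $r$ readers. This costs at least $\min\{w,r^2\}$ heads per reader. Their gates are real numbers, however, and they count connections below a threshold as absent. We ask what rewiring costs when a model exploits both facts and *dims* its heads instead of switching them.

For every threshold the price is exactly $\min\{w,r\}$, by a sorting construction and a topological lower bound. We then determine the price, up to logarithmic factors, for every bound $\Gamma$ on the ratio between nonzero writer gates. If each unwanted connection may have relative strength $\varepsilon$, the price is $\min\{w,r^{1+1/(2^K-1)}\}$, where $K=1+\lfloor\log_{1/\varepsilon}\Gamma\rfloor$. Two gate levels thus lower the exponent from $2$ to $4/3$. If the unwanted connections must sum to at most a fixed $\varepsilon$, the price is $\min\{w,r+r^2/\Gamma^2\}$. All constructions have wiring rank one, and all lower bounds allow arbitrary virtual weights.

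## 1 Introduction

Attention heads talk to each other through virtual weights that are fixed after training (Elhage et al., 2021). Xiao et al. (2026) observe that a Transformer can modify these connections at a token only by rescaling whole heads, which they call *node gating*. They prove that rewiring by node gating is equivalent to building a cover-free family. At practical sizes this forces each reader to keep one head per writer, which motivates their higher-rank architecture, LoomFormer.

That theorem treats unwanted connections as exactly zero. For trained models, Xiao et al. replace zero by a threshold, and remark that this does not affect the count (their Appendix A.2, Remark (i)). This is true of gates in $\{0,1\}$. But their definition allows real gates, and a head that gives part of its attention to a sink is partly on. A writer then need not be absent from a head to be ignored. It only has to be weaker than the writer that the head wants. We ask how many heads rewiring needs once gates can be *dimmed* in this way.

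The answer is exactly $r$ heads per reader for all $w\ge r$, so the cover-free bound does not survive a threshold. For the last layer of the 2.8B model of Xiao et al. ($r=96$, $w=992$), the price falls from $992$ to $96$. Our optimal construction uses an enormous range of gate values, so we also find the trade-off between heads and range. It has two different forms, according to whether unwanted connections are bounded one by one or in total (Table 1).

## 2 Dimmable Circuits

**Writers, readers and leak.** We use the setting of Xiao et al. (2026, Appendix A.2). There are $w\ge2$ writers and $r\ge2$ readers, and reader $j$ has its own set $H_j$ of heads. Writer $i$ reaches head $h$ through a fixed virtual weight $\bar C_{ih}\in\mathbb R^{d\times d}$, of operator norm $a_{ih}$.

A *task* is any map $\pi:[r]\to[w]$. For each task the architecture chooses writer gates $g_i$ and reader gates $g'_h$, which we may take to be nonnegative. The connection from $i$ to $h$ then has strength
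$$e_{ih}=g_i\,a_{ih}\,g'_h .$$

**Definition 2.1.** Let $0<\varepsilon<1$. Suppose that every reader $j$ has a *serving head* $h\in H_j$ with $e_{\pi(j)h}\ge1$. The gates realize $\pi$

- with *entrywise leak* $\varepsilon$ if $e_{ih}\le\varepsilon$ for all $j$, all $h\in H_j$ and all $i\ne\pi(j)$;
- with *total leak* $\varepsilon$ if $\sum_{h\in H_j}\sum_{i\ne\pi(j)}e_{ih}\le\varepsilon$ for all $j$.

The *range* of the gates is the ratio of the largest to the smallest nonzero $g_i$. The prices $P_{\rm ent}(\Gamma)$ and $P_{\rm tot}(\Gamma)$ are the least values of $\max_j|H_j|$ for which some fixed virtual weights realize every task, with the respective leak and with range at most $\Gamma\in[1,\infty]$.

Entrywise leak is the thresholded notion of Xiao et al. with an explicit margin. Exact wiring costs $N(w,r-1)$ heads, the fewest points that carry $w$ sets of which none is covered by $r-1$ others (their Theorem 2.4). Hence
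$$P_{\rm ent}(\Gamma)\le P_{\rm tot}(\Gamma)\le N(w,r-1)\le w .$$

**The price of rewiring by dimming.** With unlimited range the price can be found exactly.

**Theorem 2.2.** *For all $w,r\ge2$ and $0<\varepsilon<1$,*
$$P_{\rm ent}(\infty)=P_{\rm tot}(\infty)=\min\{w,r\}.$$

Intuitively, a reader only has to specify the position of its writer among the writers that are on. The gates supply the rest of the information. The proof is in Appendix A.1.

**Each gate level lowers the exponent.** Under entrywise leak, what matters is how many gate values fit in the range when they are spaced by factors of $1/\varepsilon$.

**Theorem 2.3.** *Let $w\ge r\ge2$ and $1\le\Gamma<\infty$. Put $K=1+\lfloor\log_{1/\varepsilon}\Gamma\rfloor$ and $\alpha=1+1/(2^K-1)$. Then*
$$\min\Big\{\frac{w}{8K},\ \frac{r^{\alpha}}{1024}\Big\}\ \le\ P_{\rm ent}(\Gamma)\ \le\ 12\,r^{\alpha}\Big(4\ln\frac{ew}{r}+\frac{K\ln r}{2^K-1}\Big).$$

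Together with $r\le P_{\rm ent}\le w$, this determines the price within a factor $O(\log w)$ for all parameters. The exponents are $2,\frac43,\frac87,\frac{16}{15},\dots$. Once $K\ge2\log_2\ln r$, the upper bound is $O(r\log(ew/r))$. Layer $l$ of a model with $n$ heads per layer has $r=3n$ and $w=nl$. There $O(\log\log n)$ levels give $O(n\log l)$ heads per reader, where exact wiring needs $nl$ for $l\le 9n$.

**Total leak needs polynomial range.** Many weak connections can add up to a strong one. Ruling this out changes the trade-off.

**Theorem 2.4.** *Let $w\ge r\ge2$ and $1\le\Gamma<\infty$. Put $T=1+\lfloor\log_2\Gamma\rfloor$. Then*
$$\min\Big\{\frac{w}{16T^2},\ \frac{r^2}{2048\,T\,\Gamma^2}\Big\}\ \le\ P_{\rm tot}(\Gamma)\ \le\ \frac{3600}{\varepsilon^2}\Big(r+\frac{r^2}{\Gamma^2}\Big)\ln^3(ew).$$

Together with $r\le P_{\rm tot}\le w$, this determines the price within a factor $O(\log^4w)$ for fixed $\varepsilon$. Theorems 2.3 and 2.4 are proved in Appendices A.2–A.4. Comparing their bounds with $r$ gives the following.

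**Corollary 2.5.** *Fix $\varepsilon$ and $a>1$, and let $w=\lceil r^a\rceil$ with $r\to\infty$. Then $P_{\rm ent}(\Gamma)=r^{1+o(1)}$ if and only if $\Gamma\to\infty$, and $P_{\rm tot}(\Gamma)=r^{1+o(1)}$ if and only if $\Gamma\ge r^{1/2-o(1)}$.*

## 3 Method

### 3.1 From Isolating Writers to Sorting Them

Give every reader heads $t=1,\dots,r$, with $\bar C_{it}=\theta^{2it}I_d$ for a large constant $\theta$. On a logarithmic scale, writer $i$ is a line in $t$ of slope $2i$, and its gate sets the intercept. For any $r$ writers, the intercepts can be chosen so that the line with the $t$-th smallest slope is on top at the point $t$.

For example, give writers $2,3,7$ the gates $1,\theta^{-3},\theta^{-23}$. After each head is rescaled, the strengths are
$$\begin{pmatrix}1&\theta^{-1}&\theta^{-7}\\ \theta^{-1}&1&\theta^{-4}\\ \theta^{-13}&\theta^{-4}&1\end{pmatrix},$$
with writers as rows and heads as columns. The virtual weights are dense and the wiring matrix has rank one, yet the thresholded pattern is diagonal.

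With $r-1$ heads, each reader misses one of $r$ given writers under any gates. The rental harmony theorem gives one gate vector under which the readers miss *different* writers. The task that asks for those writers then fails under every gate vector.

### 3.2 Peeling with Few Levels

Up to a logarithm, $m$ random sparse heads isolate all but $s^2/m$ of any $s$ writers. The isolated writers receive the lowest gate. The others receive higher gates, so under entrywise leak they compete only with each other. Iterating $s\mapsto s^2/m$ from $s=r$ ends within $K$ rounds when $m^{2^K-1}>r^{2^K}$.

Under total leak, the writers already served still matter. To a writer with gate $\Gamma$ they weigh as much as $r/\Gamma$ competitors, and separating these costs $(r/\Gamma)^2$ heads.

### 3.3 Forcing Large Gates

Every head orders the writers by virtual weight. Suppose that, at every head of its reader, a writer is outranked by some writer that is on. Its gate must then exceed the gate of one of these rivals. We stack such constraints to force a large range.

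The difficulty is that the rivals must themselves be cheap to outrank, at readers whose heads may be unrelated. We first prune the writers to nested pools whose members are cheap for half of all readers. We then build the task from the top down, assigning readers as we go.

## 4 Connections to Prior Work

**Table 1.** Heads per reader under node gating, for $w\ge r$ and fixed $\varepsilon$. The notation $\tilde\Theta$ hides powers of $\log w$.

| Unwanted connections | Gate range | Price | Source |
|---|---|---|---|
| exactly zero | any | $N(w,r-1)\ge\min\{w,r^2\}$ | Xiao et al.; Hu and Zhang |
| entrywise leak | $K$ levels | $\tilde\Theta(\min\{w,r^{1+1/(2^K-1)}\})$ | Theorem 2.3 |
| total leak | $\Gamma$ | $\tilde\Theta(\min\{w,r+r^2/\Gamma^2\})$ | Theorem 2.4 |
| either leak | unlimited | exactly $r$ | Theorem 2.2 |

**Cover-free families.** Table 1 compares our results with exact wiring, which is governed by cover-free families (Kautz and Singleton, 1964; Erdős, Frankl and Füredi, 1985). Following Huang and Liu (2026), Hu and Zhang (2026) proved that a $t$-cover-free family with more members than points has at least $(t+1)^2$ points. This gives the first row. We know of no earlier bound below $N(w,r-1)$ for thresholded node gating.

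**Selectors and orders.** Lemma A.2 is, up to constants, the selector bound of De Bonis, Gąsieniec and Vaccaro (2005). Applying selectors of decreasing size in turn goes back to Komlós and Greenberg (1985). The recurrence $s\mapsto s^2/m$ is that of Valiant's (1975) parallel maximum finding, and our lower bound shows that arbitrary weights cannot beat it here. The case $K=1$ of that bound is essentially Dushnik's (1950) quadratic bound for suitable families of orders. Appendix B credits the remaining ingredients.

## 5 Conclusion

Under a threshold, node gating rewires $r$ readers with exactly $r$ heads per reader, however many writers there are beyond $r$. LoomFormer, which needs one head per reader given $r$ slots, keeps an advantage. With unlimited range that advantage is the factor $r$, and with limited range it is given by Theorems 2.3 and 2.4.

These are results about expressivity. Like Xiao et al., we do not charge for computing the gates, and we do not claim that training finds our constructions. The construction for Theorem 2.2 uses a range exponential in $rw$. The other two upper bounds are asymptotic, and their constants are too large to help at present model sizes. The logarithmic gaps remain open.

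## References

- G. Becker. A theory of marriage: Part I. *J. Political Economy*, 1973.
- A. De Bonis, L. Gąsieniec, U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.*, 2005.
- B. Dushnik. Concerning a certain set of arrangements. *Proc. AMS*, 1950.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 1985.
- D. Gale. Equilibrium in a discrete exchange economy with money. *Int. J. Game Theory*, 1984.
- M. Halldórsson, S. Holzer, P. Mitra, R. Wattenhofer. The power of non-uniform wireless power. arXiv:1210.3371, 2012.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Y. Hu, L. Zhang. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442, 2026.
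- X. Huang, H. Liu. The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021, 2026.
- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- J. Komlós, A. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Trans. Inf. Theory*, 1985.
- A. Kumar, P. Hegde, R. Vaze, A. Alloum, C. Adjih. Breaking the unit throughput barrier in distributed systems. arXiv:2010.07430, 2020.
- F. Su. Rental harmony: Sperner's lemma in fair division. *Amer. Math. Monthly*, 1999.
- L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.
- H.-P. Wang, R. Gabrys, A. Vardy. Tropical group testing. arXiv:2201.05440, 2022.
- D. Xiao, Q. Meng, S. Li, X. Yuan. Rewirable circuits in Transformers with loom attention. arXiv:2611.30634, 2026.

## A Theory of Dimmable Circuits

### A.1 Rental harmony and proof of Theorem 2.2

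Let $\Delta=\{b\in\mathbb R^r_{\ge0}:\sum_ib_i=1\}$. We use a form of Su's (1999) rental harmony theorem, and prove it by Gale's (1984) averaging argument.

**Lemma A.1.** *Let $X_{ji}\subseteq\Delta$, for $i,j\in[r]$, be closed sets such that $\bigcup_iX_{ji}=\Delta$ for every $j$, and $X_{ji}\supseteq\{b\in\Delta:b_i=0\}$. Then $\bigcap_jX_{j\pi(j)}\ne\emptyset$ for some permutation $\pi$.*

*Proof.* Fix $\delta>0$. Let $\varphi_{ji}(b)$ be $\max\{0,\delta-\operatorname{dist}(b,X_{ji})\}$, normalized to sum to $1$ over $i$. Put $f_i=\frac1r\sum_j\varphi_{ji}$. These functions are continuous and $\sum_if_i=1$. If $b_i=0$, then $\varphi_{ji}(b)$ is a largest entry of row $j$ for every $j$, so $f_i(b)\ge1/r$.

Put $z_i=\max\{0,f_i-1/r\}$ and $Z=\sum_iz_i$. By Brouwer's theorem, $b\mapsto(b+z(b))/(1+Z(b))$ has a fixed point, and there $Zb_i=z_i$ for all $i$. If $Z>0$, some $i$ has $f_i<1/r$. Then $z_i=0$, so $b_i=0$, which is a contradiction.

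Hence every $f_i$ equals $1/r$, and $(\varphi_{ji}(b))$ is doubly stochastic. Birkhoff's theorem gives a permutation $\pi$ with $\operatorname{dist}(b,X_{j\pi(j)})<\delta$ for all $j$. Let $\delta\to0$ along a sequence on which $\pi$ is constant and $b$ converges. ∎

**Lower bound.** Restricting to $\min\{w,r\}$ writers and as many readers, we may assume $w=r$. Suppose that every task is realized with entrywise leak $\varepsilon$ and that $|H_j|\le r-1$ for all $j$. Define the relatively open sets
$$U_{ji}=\{b\in\Delta:\ \text{some }h\in H_j\text{ has }b_ia_{ih}>b_ka_{kh}\text{ for all }k\ne i\}.$$
At a given $b$, each head witnesses at most one $i$. So the complements $X_{ji}=\Delta\setminus U_{ji}$ cover $\Delta$ for each $j$. Also $b_i=0$ implies $b\in X_{ji}$. Lemma A.1 gives a permutation $\pi$ and a point $b$ with $b\notin U_{j\pi(j)}$ for every $j$.

Take gates realizing $\pi$; all $g_i$ are positive. Choose $i$ to maximize $\lambda=b_i/g_i$, so that $\lambda>0$. Let $h$ be the serving head of $j=\pi^{-1}(i)$. For every $k\ne i$,
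$$b_ia_{ih}=\lambda g_ia_{ih}>\lambda g_ka_{kh}\ge b_ka_{kh}. \tag{1}$$
Thus $b\in U_{j\pi(j)}$, a contradiction.

**Upper bound.** One head per writer always suffices, so it remains to use $r$ heads. Let $\theta=1+2/\varepsilon$, and give each reader heads $t\in[r]$ with $\bar C_{it}=\theta^{2it}I_d$. List the image of $\pi$ as $i_1<\dots<i_p$, where $p\le r$. Turn the other writers off, and set $g_{i_u}=\theta^{\gamma_u}$ with
$$\gamma_1=0,\qquad \gamma_{u+1}=\gamma_u-(2u+1)(i_{u+1}-i_u).$$
Put $\sigma_t(u)=\gamma_u+2ti_u$. Then
$$\sigma_t(u+1)-\sigma_t(u)=(2t-2u-1)(i_{u+1}-i_u).$$
Summing these differences and using $i_{u+1}-i_u\ge1$ gives $\sigma_t(u)\le\sigma_t(t)-(u-t)^2$ for all $u,t\le p$.

A reader that wants $i_t$ turns on only its head $t$, with gate $\theta^{-\sigma_t(t)}$. Its writer has strength $1$, and its total leak is at most
$$2\sum_{k\ge1}\theta^{-k^2}\le\frac{2}{\theta-1}=\varepsilon. \qquad ∎$$

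**Remarks.** (i) All gates in the construction lie in $[0,1]$, and the range is at most $\theta^{2rw}$. A residual stream of width $rd$ suffices: writer $i$ writes to block $t$ with weight $\theta^{2it}$, and head $t$ reads block $t$.

(ii) The lower bound applies to every subset of the readers. For $w\ge r$, the $j$-th smallest head set therefore has at least $j$ heads, and the average is at least $(r+1)/2$.

(iii) Under total leak, cancellation between heads does not lower the price. Let reader $j$ use any $v$ in the span $V_j$ of the tuples $(\bar C_{ih})_{i\in[r]}$, $h\in H_j$. Redefine $U_{ji}$ by requiring $b_i\|v_i\|>\sum_{k\ne i}b_k\|v_k\|$ for some $v\in V_j$. Witnesses $v^{(1)},\dots,v^{(r)}$ at a single $b$ would be linearly independent, since for $\mu\ne0$,
$$\sum_kb_k\Big\|\sum_i\mu_iv^{(i)}_k\Big\|\ge\sum_i|\mu_i|\Big(b_i\|v^{(i)}_i\|-\sum_{k\ne i}b_k\|v^{(i)}_k\|\Big)>0 .$$
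So Lemma A.1 applies when every $\dim V_j<r$, and (1) holds with sums over $k\neq i$.

### A.2 Selectors and the upper bounds in Theorems 2.3 and 2.4

A set $F$ *isolates* $x$ in $S$ if $F\cap S=\{x\}$. A family of subsets of $[w]$ is an *$(s,\ell)$-selector* if, in every $S\subseteq[w]$ with $|S|\le s$, fewer than $\ell$ elements are isolated by no member of the family.

**Lemma A.2.** *For real $0<s\le w$ and $\ell>0$, there is an $(s,\ell)$-selector with at most $6(s^2/\ell)\ln(ew/s)$ members. If $s<1$, the empty family is one.*

*Proof.* The bound increases with $s$ and decreases with $\ell$, so we may round $s$ down and $\ell$ up. If then $\ell>s$, the empty family works. Otherwise it suffices to treat $|S|=s$, since enlarging $S$ does not isolate any of its old elements.

Form a random set by including each writer independently with probability $1/s$. Fix $S$ and an $\ell$-subset $X\subseteq S$. The random set isolates some member of $X$ in $S$ with probability
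$$\frac{\ell}{s}\Big(1-\frac1s\Big)^{s-1}\ge\frac{\ell}{es}.$$
There are at most $(2ew/s)^s$ pairs $(S,X)$. By the union bound, $\lfloor e(s^2/\ell)\ln(2ew/s)\rfloor+1$ independent sets form a selector with positive probability. This number is within the stated bound. ∎

In both constructions below, each reader has one head for each member $F$ of each family $\mathcal F_t$. That head has virtual weight $I_d$ from the writers in $F$ and $0$ from the others. Writers outside $S_0=\pi([r])$ are off, and each reader turns on one head.

**Upper bound in Theorem 2.3.** Put $\rho=r^{1/(2^K-1)}$ and $s_t=r\,2^{-t}\rho^{-(2^t-1)}$. Then
$$s_0=r,\qquad s_K<1,\qquad s_t^2/s_{t+1}=2^{1-t}r^\alpha .$$
For $0\le t<K$, let $\mathcal F_t$ be an $(s_t,s_{t+1})$-selector from Lemma A.2. The number of heads is at most
$$12r^\alpha\sum_{t<K}2^{-t}\Big(\ln\frac{ew}r+t\ln2+(2^t-1)\ln\rho\Big)\le12r^\alpha\Big(4\ln\frac{ew}r+K\ln\rho\Big).$$

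Given $\pi$, let $S_{t+1}$ consist of the elements that $\mathcal F_t$ fails to isolate in $S_t$. Then $|S_t|\le s_t$ for all $t$, so $S_K=\emptyset$.

Give each $x\in S_t\setminus S_{t+1}$ the gate $\varepsilon^{-t}$. A reader of $x$ uses a head $F\in\mathcal F_t$ that isolates $x$ in $S_t$, with gate $\varepsilon^t$. Every other writer in $F$ is off or has gate at most $\varepsilon^{-(t-1)}$, so the entrywise leak is at most $\varepsilon$. The range is at most $\varepsilon^{-(K-1)}\le\Gamma$. ∎

**Upper bound in Theorem 2.4.** Put $\Lambda=\ln(ew)$ and $s_T=1$. For $0\le t<T$, put
$$s_t=r3^{-t},\qquad k_t=\min\Big\{w,\ \frac{7r\Lambda}{\varepsilon2^t}\Big\}.$$
Let $\mathcal F_t$ be a smallest $(k_t,s_{t+1})$-selector. The singletons form a selector, so $|\mathcal F_t|\le w$. Lemma A.2 and $2^T>\Gamma$ give
$$|\mathcal F_t|\le\frac{882\,r\Lambda^3}{\varepsilon^2}\Big(\frac34\Big)^t\quad(t<T-1),\qquad|\mathcal F_{T-1}|\le\frac{1176\,r^2\Lambda^3}{\varepsilon^2\Gamma^2}.$$
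The sum is within the claimed bound.

Given $\pi$, we assign gates in rounds $t=0,\dots,T-1$. At the start of round $t$, the set $S_t\subseteq S_0$ of writers without a gate has size at most $s_t$. Round $u$ assigns only the gate $2^u$, so the gates assigned so far sum to at most $\sum_u2^us_u\le3r$.

Call $F\in\mathcal F_t$ *loud* if the gates already assigned to its members sum to more than $\varepsilon2^t$. We claim that some $Y\subseteq S_0\setminus S_t$ of size at most $6r\Lambda/(\varepsilon2^t)$ meets every loud set. If no set is loud, take $Y=\emptyset$. Otherwise $3r>\varepsilon2^t$. Sample $\lceil3r\Lambda/(\varepsilon2^t)\rceil$ writers independently from $S_0\setminus S_t$, with probabilities proportional to their gates. Each of the at most $w$ loud sets is missed with probability at most $e^{-\Lambda}<1/w$. This proves the claim.

Now $|S_t\cup Y|\le k_t$. Let $S_{t+1}$ consist of the elements of $S_t$ that $\mathcal F_t$ fails to isolate in $S_t\cup Y$, so $|S_{t+1}|<s_{t+1}$. Give every other $x\in S_t$ the gate $2^t$. Its readers use an isolating head $F$, with gate $2^{-t}$.

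This $F$ contains no other element of $S_t$. It misses $Y$, so it is not loud. Its total leak is therefore at most $\varepsilon$, whatever happens in later rounds. Finally, $S_T=\emptyset$ and the range is at most $2^{T-1}\le\Gamma$. ∎

**Remark.** In both constructions a head has the same gate whenever it is on, and this value can be folded into its virtual weights. Only the writers need dimming.

### A.3 Orders, pruning and the lower bound in Theorem 2.3

In this subsection and the next, suppose that an architecture realizes all tasks with range at most $\Gamma$. After padding with zero heads, every reader has exactly $m$ heads. Theorem 2.2 gives $m\ge r$.

**Orders.** For each head $h$, fix a strict linear order $\succ_h$ on $[w]$ such that $y\succ_hx$ implies $a_{yh}\ge a_{xh}$. We then say that $y$ is *above* $x$ at $h$. If $h$ serves a reader that wants $x$, then $e_{xh}\ge1$, and so
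$$g_y\le e_{yh}\,g_x\qquad\text{for all }y\succ_hx. \tag{2}$$

**Pruning.** Let $W\subseteq[w]$, let $f\ge0$ be a function on $[r]\times W$, and let $\kappa>0$. By Markov's inequality,
$$\#\{x\in W: f(j,x)\ge\kappa\text{ for more than }r/4\text{ readers }j\}\le\frac4{r\kappa}\sum_{j,x}f(j,x). \tag{3}$$

**Parameters.** Assume that the leak is entrywise and, for a contradiction, that $m<\min\{w/(8K),\,r^\alpha/1024\}$. Put
$$\rho=\frac{512m}r,\qquad s_t=\frac r4\,2^t\rho^{-(2^t-1)},\qquad q_t=\frac{s_t}2,\qquad\kappa_t=\frac{s_t}{2s_{t+1}}.$$
We have $\rho\ge4$ and $\rho^{2^K-1}\le r/2$. Therefore
$$s_K\ge1,\qquad\sum_{t=0}^Ks_t\le\frac r2,\qquad q_t\kappa_t=2^{t+4}m .$$

**Pools.** We construct nonempty sets $[w]=W_0\supseteq\dots\supseteq W_K$. Given $W_t$, let $n_t=|W_t|$, and let $Q_t$ be the set formed by $\lfloor q_t\rfloor$ independent uniform samples from $W_t$. For $x\in W_t$, let $f(j,x)$ count the heads of $j$ at which some element of $W_t$, but no element of $Q_t$, is above $x$.

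The expected contribution of one head to $\sum_xf(j,x)$ is
$$\sum_{k=1}^{n_t-1}\Big(1-\frac k{n_t}\Big)^{\lfloor q_t\rfloor}\le\frac{n_t}{\lfloor q_t\rfloor+1}\le\frac w{q_t}.$$
Fix $Q_t$ with $\sum_{j,x}f(j,x)\le rmw/q_t$. Obtain $W_{t+1}$ from $W_t$ by deleting each $x$ that satisfies either of these conditions:

- for more than $r/4$ readers $j$, it is the top element of $W_t$ at some head of $j$;
- for more than $r/4$ readers $j$, it has $f(j,x)\ge\kappa_t$.

By (3), this deletes at most $4m+2^{-t-2}w$ writers. All $K$ steps together delete fewer than $4mK+w/2<w$, so every pool is nonempty.

Each $x\in W_{t+1}$ has at least $r/2$ readers at which neither event occurs. Call them *$t$-good* for $x$. For a $t$-good reader $j$, there is a set $B_t(j,x)\subseteq W_t$ of size at most $\kappa_t$ such that, at every head of $j$, some element of $Q_t\cup B_t(j,x)$ is above $x$.

**The task.** Let $S_K$ consist of one element of $W_K$. For $t=K-1,\dots,0$, assign to each $x\in S_{t+1}$ a previously unused $t$-good reader $j_x$, set $\pi(j_x)=x$, and put
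$$S_t=Q_t\cup\bigcup_{x\in S_{t+1}}B_t(j_x,x)\subseteq W_t .$$
By induction, $|S_t|\le q_t+\kappa_ts_{t+1}=s_t$. Finally, assign unused readers to the elements of $S_0$, and complete $\pi$ arbitrarily.

The sets $S_t$ require at most $r/2$ assignments in all, so an unused good reader is always available. A writer that lies in several $S_t$ receives several readers, which tasks allow.

In any realization of $\pi$, all writers in these sets have positive gates. By (2), each $x\in S_{t+1}$ has some $y\in S_t$ with $g_y\le\varepsilon g_x$. The range is therefore at least $\varepsilon^{-K}>\Gamma$, a contradiction. ∎

### A.4 The lower bound in Theorem 2.4

Under total leak, summing (2) gives
$$g_x\ge\sum_{y\succ_hx}g_y \tag{4}$$
at a serving head $h$ of $x$. A large gate can thus be forced by many weak rivals or by a few strong ones. We use strong rivals only at heads where there are few writers above $x$ to choose from.

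**Parameters.** Assume for a contradiction that $m<\min\{w/(16T^2),\,r^2/(2048T\Gamma^2)\}$. Put
$$\beta=\frac{128mT}r\ge1,\qquad c_0=1,\qquad c_t=4^t\beta\quad(1\le t\le T).$$
Since $4^T\le4\Gamma^2$, we have $c_T<r/4$. In particular $q=\lfloor r/4\rfloor\ge2^T$.

Let $Q$ be a uniformly random $q$-subset of $[w]$. Let $p_t(h)$ be the number of writers that have fewer than $2^t$ elements of $Q$ above them at $h$. This is the position, from the top, of the $2^t$-th highest element of $Q$. Hence
$$\mathbb E\,p_t(h)=2^t\,\frac{w+1}{q+1}\le2^t\,\frac{8w}r .$$
There are $rm$ heads, so we can fix $Q$ with
$$\sum_{t=1}^T\sum_h2^{-t}p_t(h)\le8Tmw. \tag{5}$$

**Pools.** Put $W_0=[w]$. For $t=1,\dots,T$, consider a head $h$ and a writer $x\in W_{t-1}$. Let $k$ be the number of elements of $W_{t-1}$ above $x$ at $h$. There are three cases.

1. If $k\le1$, call $(h,x)$ *bad* and give it cost $0$.
2. If $k\ge2$ and at least $2^t$ elements of $Q$ are above $x$, give it cost $0$.
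3. Otherwise put $v=\min\{t,\lfloor\log_2k\rfloor\}\ge1$. Choose $2^v$ elements of $W_{t-1}$ above $x$, call them its *rivals of level $t-v$*, and give $(h,x)$ the cost $2^vc_{t-v}$.

Fix $h$. At most two writers are bad. Each value $v<t$ occurs for at most $2^v$ writers, and $v=t$ occurs for at most $p_t(h)$ writers. So the costs at $h$ sum to at most
$$\sum_{v=1}^{t-1}4^vc_{t-v}+2^tp_t(h)=(t-1)c_t+2^tp_t(h).$$

Let $f(j,x)$ be the total cost of $x$ at the heads of $j$. Obtain $W_t$ from $W_{t-1}$ by deleting each $x$ that satisfies either of these conditions:

- for more than $r/4$ readers $j$, it is bad at some head of $j$;
- for more than $r/4$ readers $j$, it has $f(j,x)\ge c_t/2$.

By (3), step $t$ deletes at most
$$8m+8m(t-1)+\frac8{r\beta}\sum_h2^{-t}p_t(h)$$
writers. By (5), all steps together delete at most
$$4mT(T+1)+\frac{64Tmw}{r\beta}\le8mT^2+\frac w2<w .$$
Hence $W_T\ne\emptyset$. Each $x\in W_t$ has at least $r/2$ readers $j$ with no bad head and with $f(j,x)<c_t/2$. Call them *$t$-good* for $x$.

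**The task.** We *place* a writer $x\in W_t$ at level $t$ by the following recursion.

- If $t=0$, assign any unused reader to $x$.
- If $t\ge1$, assign an unused $t$-good reader $j$ to $x$. Then place every rival chosen for $x$ in step $t$ at the heads of $j$, each at its own level.

A rival of level $t-v$ lies in $W_{t-1}\subseteq W_{t-v}$, so the recursion is well defined. By induction, a placement at level $t\ge1$ uses at most $1+f(j,x)\le c_t$ readers.

Place one element of $W_T$ at level $T$, and every element of $Q$ at level $0$. This uses at most $c_T+q<r/2$ readers, so an unused good reader is always available. Complete $\pi$ arbitrarily.

Take a realization of $\pi$, and let $g_{\min}$ be its smallest nonzero writer gate. We claim that a writer $x$ placed at level $t$ has $g_x\ge2^tg_{\min}$. For $t=0$ this holds because some reader wants $x$.

For $t\ge1$, consider the serving head of the reader assigned in this placement. It is not bad for $x$. So above $x$ there are either $2^t$ elements of $Q$, or $2^v$ distinct writers placed at level $t-v$ for some $v\ge1$. In both cases the claim follows from (4) and induction.

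The range is therefore at least $2^T>\Gamma$, a contradiction. ∎

## B Extended Related Work

**Prices and sampling.** The writer gates of Section 3.1 play the role of the prices that support an assortative matching (Becker, 1973). The set $Y$ in Appendix A.2 is the standard random net for heavy sets (Haussler and Welzl, 1987).

**Power control.** It is a familiar idea in wireless networks that a strong signal can be received over weak ones. Halldórsson et al. (2012) compare power assignments for given links, and Kumar et al. (2020) use several power levels to raise the throughput of random access. Our problem asks for fixed gains, with few receivers per user, that serve every assignment.

**Tropical group testing.** Wang, Gabrys and Vardy (2022) use weights on a logarithmic scale, including multiplication tables, to beat binary group testing. In their setting the magnitudes are unknown and must be decoded from all tests together. Here the magnitudes are chosen, and each head in use must deliver its writer without decoding.
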